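# EFFICIENCY BOUNDS FOR PENALIZED JACKKNIFE EMPIRICAL LIKELIHOOD WITH ASYMPTOTICALLY NORMAL DEGENERATE TERMS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The penalized jackknife empirical likelihood (PJEL) estimates a sparse parameter from equations that are U-statistics of order $k$. We determine how far its precision can be improved when the degenerate terms of these statistics are not negligible, a case in which the first-order efficiency bound can have the wrong order. We assume that the equations are smooth and strongly identified, that they satisfy a contraction condition for asymptotic normality, and that their number grows at most at a slow polynomial rate. For kernels that vanish when two arguments coincide, we prove a local minimax bound over moment neighborhoods. It holds for all estimators and has the exact constant. The local PJEL minimizer has asymptotic variance at most $(k+1)^2/(4k)$ times this bound, and rescaling the pseudo values removes the loss. The factor is attained for every $k$. For $k=2$ it equals $9/8$ and is attained in a stratified probabilistic index model.

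*Key words and phrases:* Efficiency bound, estimating equations, Hoeffding decomposition, jackknife empirical likelihood, local asymptotic minimax, U-statistics.

## 1. Introduction

Let $X_1,\ldots,X_n$ be independent with law $P$. Many rank and pairwise-difference methods estimate a parameter $\theta_0\in R^p$ from $r\ge p$ U-type estimating equations

$$U_n(\theta)=\binom nk^{-1}\sum_{|J|=k}h(X_J;\theta)=0. \tag{1.1}$$

Here $J$ runs over subsets of $[n]=\{1,\ldots,n\}$, the kernel $h$ is symmetric, and $Eh(X_1,\ldots,X_k;\theta_0)=0$. The order $k\ge2$ is fixed, while $P$, $h$, $p$ and $r$ may change with $n$.

The jackknife empirical likelihood (JEL) of Jing, Yuan and Zhou (2009) turns (1.1) into linear constraints, and Peng and Tan (2018) allowed the number of constraints to grow. Li, Xu, Zhao and Zhou (2023) added a penalty and proved an oracle property and a Wilks theorem in diverging dimensions. They describe the resulting estimator as optimally efficient. The weighting of the equations matters here even if $r=p$, because deleting coefficients leaves an over-identified system.

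For ordinary estimating equations, the benchmark for efficiency is the bound of Chamberlain (1987), which the empirical likelihood attains (Qin and Lawless (1994)). Its usual analogue for (1.1) involves only the linear term in the Hoeffding decomposition of $U_n$; see, for example, Dette and Han (2026). When the kernel changes with $n$, however, the degenerate terms can be as large as the linear term and still be asymptotically normal. This happens with many small strata or with small bandwidths (Cattaneo, Crump and Jansson (2014)). Matsushita and Otsu (2021) showed that the jackknife bias of Efron and Stein (1981) then changes the limit of the JEL ratio, and they restored the chi-square limit by modifying the pseudo values. See also Chiang, Matsushita and Otsu (2021).

Less is known about the best possible precision in this regime. The Bhattacharyya bounds in the higher-order theory of Robins et al. (2008) concern unbiased estimators. Mixture arguments apply to all estimators, but those of Birgé and Massart (1995) and Robins et al. (2009) identify rates rather than constants. Kim et al. (2024) obtained a second-order local minimax bound for a particular functional, the square of a mean. We know of no bound with the exact constant for general U-type equations with non-negligible degenerate terms. Under the identification, contraction, smoothness and growth conditions of Section 2, we obtain two main results.

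(1). For kernels that vanish when two arguments coincide, the local minimax variance is Chamberlain's formula evaluated at the *full* covariance of $U_n(\theta_0)$, with every degenerate term included. The bound is taken over moment neighborhoods in the model defined by (1.1). It applies even to estimators that know which coefficients are zero.

(2). The local PJEL minimizer has asymptotic variance at most $(k+1)^2/(4k)$ times this bound. This factor is sharp, and a rescaled PJEL attains the bound. For pairwise equations of this kind, the largest possible gain over the PJEL is therefore a factor of $9/8$.

Section 2 studies the PJEL in the presence of degenerate terms. Section 3 gives the lower bound, and Section 4 gives the extremal example. The proofs are in the Supplementary Material that follows Section 4.

## 2. PJEL with Degenerate Terms

The sample space is standard Borel and $h(\cdot;\theta_0)$ is square integrable. Norms of vectors and arrays are Euclidean unless marked otherwise. For any symmetric kernel $\phi$, we write $U_n[\phi]$ for its U-statistic.

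Let $\Sigma_c$ be the covariance matrix of the term of order $c$ in the Hoeffding decomposition of $U_n(\theta_0)$. Put

$$\Sigma=\sum_{c=1}^k\Sigma_c=\operatorname{Var}U_n(\theta_0),\qquad \Omega=\sum_{c=1}^kc\,\Sigma_c,\qquad G=E\,\partial_\theta h(\cdot;\theta_0).$$

For an effective sample size $\kappa=\kappa_n$, define

$$H(\cdot;u)=\Sigma^{-1/2}h(\cdot;\theta_0+\kappa^{-1/2}u),\qquad \Gamma=\kappa^{-1/2}\Sigma^{-1/2}G.$$

Let $g_c(x_1,\ldots,x_c)=EH(x_1,\ldots,x_c,X_{c+1},\ldots,X_k;0)$ and $\gamma_c=n^{-c}g_c$.

For real symmetric kernels $\phi,\phi'$ and a measure $\nu$, define the contraction

$$(\phi\star_s^l\phi')(y,z,z')=\int\phi(x,y,z)\,\phi'(x,y,z')\,\nu^l(dx).$$

The two kernels share $s$ arguments, of which $l$ are integrated out. We call the contraction *proper* if $s\ge1$ and at least one argument remains.

The following conditions involve a sequence $\delta=\delta_n\in[n^{-1/2},1)$.

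**C1.** $\Sigma$ is nonsingular, and the eigenvalues of $\Gamma^T\Gamma$ are bounded away from zero and infinity.

**C2.** With $\nu=nP$, every proper contraction of a coordinate of $\gamma_c$ with a coordinate of $\gamma_{c'}$ has $L^2(\nu)$-norm at most $\delta$, for $1\le c,c'\le k$.

**C3.** $H$ is twice continuously differentiable in $u$. There is a symmetric kernel $b$ such that $\|\partial_u^2H(x;u)\|\le b(x)$ for all $x$ and $u$, and

$$E\|U_n[\partial_uH(\cdot;0)]-\Gamma\|^2+E(U_n[b])^2\le\delta^2 .$$

**C4.** $r^K\delta\to0$, where $K$ is a constant depending only on $k$, fixed in Section S1.

Condition C2 is a criterion for asymptotic normality of the type developed by Döbler and Peccati (2019). It places no restriction on which Hoeffding terms dominate. When $\delta$ is polynomially small, C4 allows $r$ to be a small power of $n$. We have not optimized $K$. We do not use the conditions of Li et al. (2023), and we do not claim that ours contain theirs.

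Write $\theta_0=(\theta_{10}^T,0^T)^T$ with $\theta_{10}\in R^d$. The pseudo values are $\widehat V_i(\theta)=nU_n(\theta)-(n-1)U_{n-1}^{(-i)}(\theta)$, and the PJEL criterion is

$$l_p(\theta)=\sup_\lambda\sum_{i=1}^n\log\{1+\lambda^T\widehat V_i(\theta)\}+n\sum_{j=1}^pp_\tau(|\theta_j|). \tag{2.1}$$

We use the SCAD penalty of Fan and Li (2001). It equals $\tau t$ for $t\le\tau$ and is constant beyond a fixed multiple of $\tau$. Let $\hat\theta$ minimize (2.1) over the ball $\mathcal B$ of radius $\omega(r/\kappa)^{1/2}$ about a pilot value $\tilde\theta$.

**C5.** We have $\kappa=O(n)$, $\|\tilde\theta-\theta_0\|=O_p\{(r/\kappa)^{1/2}\}$, $\omega\to\infty$ and $\omega=O\{\log(1/\delta)\}$. In addition, $\omega(r/\kappa)^{1/2}=o(\tau)$ and $\tau=o(\min_{j\le d}|\theta_{0j}|)$.

Taking $\tilde\theta=\theta_0$ gives the usual statement about the existence of a local minimizer.

Let $G_1$ consist of the first $d$ columns of $G$, let $B=G_1^T\Omega^{-1}G_1$, and let $a=a_n\in R^d$ be a unit vector. Define

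$$\sigma_*^2=a^T(G_1^T\Sigma^{-1}G_1)^{-1}a,\qquad \sigma_\Omega^2=a^TB^{-1}a,$$

$$\sigma_J^2=a^TB^{-1}G_1^T\Omega^{-1}\Sigma\,\Omega^{-1}G_1B^{-1}a .$$

Let $\tilde l$ be twice the increase in $\min_{\mathcal B}l_p$ caused by the constraint $a^T\theta_1=a^T\theta_{10}$.

**Theorem 1.** *Under* C1–C5, *we have* $P(\hat\theta_2=0)\to1$,

$$a^T(\hat\theta_1-\theta_{10})/\sigma_J\xrightarrow{d}N(0,1),\qquad (\sigma_\Omega^2/\sigma_J^2)\,\tilde l\xrightarrow{d}\chi_1^2 .$$

*Moreover,* $\sigma_*^2\le\sigma_J^2\le\sigma_\Omega^2\le k\sigma_*^2$, *and*

$$\sigma_J^2\le\frac{(k+1)^2}{4k}\,\sigma_*^2 . \tag{2.2}$$

The jackknife counts the term of order $c$ exactly $c$ times, so the PJEL weights the equations by $\Omega^{-1}$ instead of $\Sigma^{-1}$. Inequality (2.2) is then Kantorovich's inequality, familiar from the efficiency of least squares (Bloomfield and Watson (1975)). The following algorithm adapts the rescaling idea of Matsushita and Otsu (2021) to our setting.

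---

**Algorithm 1** Rescaled PJEL

1. For $1\le|I|\le k$, compute $\widehat T_I=\binom nk^{-1}\sum_{J\supset I}h(X_J;\tilde\theta)$. Put $\widehat\Sigma=\sum_I(-1)^{|I|-1}\widehat T_I\widehat T_I^T$.
2. Compute $\widehat\Omega=n^{-2}\sum_i(\widehat V_i-U_n)(\widehat V_i-U_n)^T$ at $\tilde\theta$.
3. Put $\widehat C=\widehat\Sigma^{1/2}\widehat\Omega^{-1/2}$ if both matrices are positive definite, and $\widehat C=I_r$ otherwise.
4. Minimize (2.1) over $\mathcal B$, with $\widehat V_i(\theta)$ replaced by $U_n(\theta)+\widehat C\{\widehat V_i(\theta)-U_n(\theta)\}$. Call the estimator $\hat\theta^*$ and the ratio statistic $\tilde l^*$.

---

**Theorem 2.** *Under* C1–C5, *we have* $P(\hat\theta^*_2=0)\to1$, $a^T(\hat\theta^*_1-\theta_{10})/\sigma_*\xrightarrow{d}N(0,1)$, *and* $\tilde l^*\xrightarrow{d}\chi^2_1$.

## 3. The Efficiency Bound

Theorems 1 and 2 compare two ways of weighting $U_n$. They leave open whether some other use of the data does much better. Our main result rules this out under one further condition.

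**C6.** For every $\theta$, $h(x_1,\ldots,x_k;\theta)=0$ whenever two of the $x_i$ coincide.

The pairwise kernels of rank regression, Kendall's test and probabilistic index models satisfy C6.

Primes denote quantities computed at another pair $(P',\theta')$. For $t_0>0$, let $\mathcal N_n(t_0)$ be the set of pairs with the following properties.

- The equations hold exactly: $E'h(\cdot;\theta')=0$.
- $\theta'_2=0$ and $\|\theta'-\theta_0\|\le t_0\kappa^{-1/2}$.
- Conditions C2 and C3 hold at $(P',\theta')$, with the same $\kappa$ and with $\delta^{1/3}$ in place of $\delta$.
- The matrices $\Sigma^{-1/2}(\Sigma_c'-\Sigma_c)\Sigma^{-1/2}$, $1\le c\le k$, and $\kappa^{-1/2}\Sigma^{-1/2}(G'-G)$ have operator norm at most $1/\log(1/\delta)$.

Let $\mathcal Z$ be a standard normal variable.

**Theorem 3.** *Assume* C1–C4 *and* C6. *For every sequence of estimators* $\hat\mu_n$ *and every continuous nondecreasing* $L:[0,\infty)\to[0,\infty)$,

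$$\lim_{t_0\to\infty}\ \liminf_{n\to\infty}\ \sup_{(P',\theta')\in\mathcal N_n(t_0)}E'L\left(\frac{|\hat\mu_n-a^T\theta_1'|}{\sigma_*}\right)\ \ge\ EL(|\mathcal Z|).$$

**Corollary 1.** *Assume* C1–C6, *take the center* $\theta_0$ *of the neighborhood as the pilot, and let* $L$ *also be bounded. For each* $t_0$, *the supremum in Theorem 3 equals* $EL(|\mathcal Z|)+o(1)$ *for the rescaled PJEL. It equals* $EL(\sigma_J|\mathcal Z|/\sigma_*)+o(1)$ *for the PJEL.*

Thus $\sigma_*^2$ is the exact local minimax variance, and (2.2) compares the PJEL with all estimators.

The proof constructs a random population of size $N\gg n$, tilted in the direction of all Hoeffding terms at once. The tilt is applied one observation at a time, so the likelihood of the first $n$ members is explicit. The population nevertheless turns out to be exchangeable up to a vanishing total variation error. A sample from it is therefore asymptotically no more informative than its first $n$ members. Finally, a reweighting too small to detect makes all $r$ equations hold exactly.

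As in Chamberlain (1987), the least favorable laws are discrete and closeness is measured through moments. The bound concerns the model defined by (1.1), and need not hold in smaller models. Condition C6 cannot simply be dropped, because one nonnegative definite kernel can encode many linear restrictions.

**Proposition 1.** *There are equations with* $k=r=2$ *and* $p=1$ *that satisfy* C1–C4 *but not* C6, *for which some estimator has mean squared error at most* $\sigma_*^2/4$ *under every law satisfying the equations.*

## 4. An Application to the Probabilistic Index Model

Consider a study with one large center and many very small ones, in which subjects are compared only within centers. Let $X=(W,O)$, where the label $W\in\{0,\ldots,m\}$ is independent of $O$. Take $\theta_0=(1,0,\ldots,0)^T$, so that $d=1$, and take $a=1$.

Let $\psi(o_1,\ldots,o_k;\theta)\in R^p$ be a symmetric kernel that satisfies C6 and has mean zero at $\theta_0$. We require two further properties, uniformly in $n$.

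- The entries of $\psi$ and $\partial_\theta\psi$ at $\theta_0$ are bounded. Those of $\partial^2_\theta\psi$ are continuous in $\theta$ and bounded everywhere.
- At $\theta_0$, the matrices $\zeta_1=\operatorname{Var}E(\psi\mid O_1)$, $\zeta_k=\operatorname{Var}\psi$ and $\Psi=E\partial_\theta\psi$ are diagonal, with diagonal entries bounded away from zero in modulus.

Two such kernels are as follows.

(a) *Cox probabilistic index model*, $k=2$ (Thas et al. (2012); De Neve and Thas (2015)). This is one of the two models simulated by Li et al. (2023). Let $O=(Z,Y)$, where $Z$ is uniform on $\{-1,1\}^p$ and $Y$ given $Z$ is exponential with rate $\exp(-\theta_0^TZ)$. With $F$ the logistic distribution function, put

$$\psi=(z'-z)\left[1(y<y')+\tfrac12\,1(y=y')-F\{\theta^T(z'-z)\}\right].$$

(b) *Location model*, any $k$. Let $O-\theta_0$ be uniform on $[-1,1]^p$, and put

$$\psi=1(o_1,\ldots,o_k\text{ distinct})\Big(k^{-1}\sum_io_i-\theta\Big).$$

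We use one block of equations for the large center and one for the small centers, so that $r=2p$:

$$h=\begin{pmatrix}1(w_1=\cdots=w_k=0)\,\psi\\ 1(w_1=\cdots=w_k\ne0)\,\psi\end{pmatrix}. \tag{4.1}$$

Let $m=\lceil n^{(2k-1)/(2k-2)}\rceil$. The label $0$ has probability $\pi_0$ and each other label has probability $\pi_1$, where

$$\pi_0=\frac{(\zeta_1)_{11}}{(k-1)!\,(\zeta_k)_{11}}\,n^{-1/2},\qquad \pi_1=\frac{1-\pi_0}{m}.$$

**Theorem 4.** *There is* $c_k>0$ *such that, for* $p\le n^{c_k}$, *the equations* (4.1) *satisfy* C1–C4 *and* C6 *with* $\kappa=n^{1/2}$. *The choice* $\tau=n^{-1/8}$, $\omega=\log n$ *meets the tuning requirements of* C5. *Moreover,*

$$\frac{\sigma_J^2}{\sigma_*^2}\to\frac{(k+1)^2}{4k},\qquad \sigma_*^2\asymp n^{-1/2},\qquad (G_1^T\Sigma_1^{-1}G_1)^{-1}\asymp n^{-1}.$$

The first relation shows that (2.2) is sharp. The other two show that the bound in Theorem 3 can exceed the first-order efficiency bound by a factor of order $n^{1/2}$.

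## Supplementary Material

### S1. Notation and preliminary lemmas

The JEL is invariant under nonsingular linear transformations of the kernel. In Sections S1–S3 we therefore work with $H$ and the local parameter $u$. Thus $\Sigma=I_r$, the true parameter is $u=0$, and $U_n(u)=U_n[H(\cdot;u)]$. The numbers $\sigma_*$, $\sigma_J$ and $\sigma_\Omega$ keep their original meaning. A dot denotes $\partial_u$.

Let $M=\lceil\delta^{-\eta}\rceil$ and $K=3/\eta$, where $\eta\in(0,1/3)$ is chosen below. Theorems 1–3 use C4 only through the weaker condition

$$r^{K/3}\delta\to0,\quad\text{which gives}\quad p\le r=o(M). \tag{S1}$$

We write $\tilde O(x)$ for $O(M^Cx)$, where $C$ depends only on $k$, and define $\tilde O_p$ likewise. A quantity is *negligible* if its norm is $\tilde O_p(\delta^{1/2})$. Only finitely many exponents $C$ occur, and none depends on $\eta$. We fix $\eta=\eta(k)$ so small that every negligible quantity below is $o_p(\delta^{1/3})$. By (S1), bounds of type $\tilde O$ can be proved one coordinate at a time.

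Let $N$ be either $n$ or $Mn$, and let $\xi_1,\ldots,\xi_N$ be the coordinates of the $N$-fold sample space. The symbol $E$ refers to $P^N$, and $P_i$ integrates out $\xi_i$ with respect to $P$. Put $g_0=0$ and

$$f_c(x_1,\ldots,x_c)=\binom kc\binom nc^{-1}\sum_{A\subset[c]}(-1)^{c-|A|}g_{|A|}(x_A),\qquad \alpha_c=\binom nc\Big/\binom Nc .$$

For $A\subset[N]$ with $1\le|A|\le k$, write $f_A=f_{|A|}(\xi_A)$. The $f_A$ are orthogonal, $P_if_A=0$ for $i\in A$, and $Ef_Af_A^T=\binom n{|A|}^{-1}\Sigma_{|A|}$. The U-statistic of all $N$ points at $u=0$ is $T_0=\sum_A\alpha_{|A|}f_A$. Its covariance satisfies

$$\Sigma_{(N)}=\sum_c\alpha_c\Sigma_c\succeq\alpha_kI_r,\qquad \alpha_k^{-1}=O(M^k).$$

We also use the formula of Hoeffding (1948),

$$\operatorname{Var}U_n[\phi]=\sum_{c=1}^k\{1+O(n^{-1})\}\,c!\binom kc^2n^{-c}\operatorname{Var}E(\phi\mid X_1,\ldots,X_c). \tag{S2}$$

**Lemma 1.** *Let* $f'$ *and* $f''$ *be two coordinates of* $f$. *Let* $v_{A,A'}$ *be nonrandom vectors of bounded norm in a Euclidean space of any dimension. Then*

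$$R=\sum_{A\cap A'\ne\emptyset}v_{A,A'}f'_Af''_{A'}$$

*satisfies* $E\|R-ER\|^2=\tilde O(\delta^2)$.

*Proof.* We first show that the proper $\nu$-contractions of the $f_c$ have norm $O(\delta)$. By (S2), each coordinate of $\gamma_c$ has $L^2(\nu)$-norm $O(1)$. With C2, this shows that every contraction or tensor product of two such coordinates has norm $O(1)$. Integrating one argument of $\gamma_c$ against $\nu$ gives $\gamma_{c-1}$.

The kernel $f_c$ is a bounded linear combination of the terms $n^{-(c-|A|)}\gamma_{|A|}(x_A)$. Call the arguments outside $A$ *idle*; each carries a factor $n^{-1}$. Consider a proper contraction of two such terms. If there is no idle argument, C2 applies. Otherwise, we remove the idle arguments one at a time.

- An argument that is idle wherever it occurs contributes a factor of at most $n^{-1/2}$ to the norm.
- An argument that is idle in one term and active in the other contributes a factor $n^{-1}$. It is then either left free in the other term or integrated out of it.

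What remains has norm $O(1)$. The total is therefore $O(n^{-1/2})=O(\delta)$.

The Hoeffding components of $f'_Af''_{A'}$ are indexed by the sets $I$ with $A\triangle A'\subset I\subset A\cup A'$. Let $l=|(A\cup A')\setminus I|$. The norm of component $I$ is at most that of $E(f'_Af''_{A'}\mid\xi_I)$. For $I\ne\emptyset$, this conditional expectation is $n^{-l}$ times a proper $\nu$-contraction, so its $L^2(P^N)$-norm is $O(n^{-l-|I|/2}\delta)$.

Given $I$ and $l$, there are $O(N^l)$ pairs $(A,A')$. Component $I$ of $R$ thus has norm $\tilde O(n^{-|I|/2}\delta)$. Summing the squares over $1\le|I|\le2k$ proves the lemma. ∎

A *polynomial of degree* $j$ is a finite sum of square-integrable functions with values in a separable Hilbert space, each depending on at most $j$ of the $\xi_i$. A law $Q$ is a *tilt of energy* $\mathcal E$ if, after a nonrandom permutation of the coordinates,

$$\frac{dQ}{dP^N}=\prod_{i=1}^N\{1+q_i(\xi_1,\ldots,\xi_i)\},\qquad |q_i|\le1,\quad P_iq_i=0,\quad\sum_iP_iq_i^2\le\mathcal E .$$

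This is a discrete analogue of a Girsanov change of drift. Such a law can be nearly singular with respect to $P^N$. Nevertheless, it inflates the second moment of a polynomial only by a power of $\mathcal E$.

**Lemma 2.** *For such* $Q$ *and every polynomial* $R$ *of degree* $j$,

$$E_Q\|R\|^2\le(6+3\mathcal E)^jE\|R\|^2.$$

*Proof.* We may take the permutation to be the identity. We use induction on $j$, the case $j=0$ being trivial.

Write $R=ER+\sum_iR_i$, where $R_i$ collects the Hoeffding components whose largest index is $i$. Regard

$$R^\sharp=\{R_i(\xi_1,\ldots,\xi_{i-1},\cdot)\}_{i\le N}$$

as an element of a direct sum of Hilbert-valued $L^2(P)$ spaces. It is a polynomial of degree $j-1$, and $E\|R\|^2=\|ER\|^2+E\|R^\sharp\|^2$.

Under $Q$, the conditional mean of $R_i$ given the past is $P_i(q_iR_i)$. By the Cauchy–Schwarz inequality, the sum of these means has norm at most $\mathcal E^{1/2}\|R^\sharp\|$. The remaining martingale has second moment at most $\sum_iE_Q\|R_i\|^2\le2E_Q\|R^\sharp\|^2$. Hence

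$$E_Q\|R\|^2\le3\|ER\|^2+(6+3\mathcal E)E_Q\|R^\sharp\|^2,$$

and the induction hypothesis completes the proof. ∎

We call a sequence of tilts *admissible* if $\mathcal E=O(M^k)$. In particular, $P^N$ is admissible.

For a kernel $\phi$ and weights $w\in R^N$, put

$$\Phi_\phi(w)=\binom Nk^{-1}\sum_{|J|=k}\phi(\xi_J)\prod_{i\in J}w_i .$$

Let $T_j=\nabla^j\Phi_{H(0)}(\mathbf 1)$. This array is indexed by $[N]^j$ and vanishes at repeated indices. At distinct indices forming a set $I$, its entry is $T_I=\binom Nk^{-1}\sum_{J\supset I}H(\xi_J;0)$.

**Lemma 3.** *Under admissible laws, the following hold for* $1\le j,j'\le k$.

*(i) We have* $\|T_j\|=\tilde O_p(1)$. *Every proper contraction of coordinates of* $T_j$ *and* $T_{j'}$, *taken with counting measure, is* $\tilde O_p(\delta)$. *The quantities*

$$\max_i\|T_{\{i\}}\|\qquad\text{and}\qquad \sum_{|I|=j}T_IT_I^T-\sum_{c\ge j}\binom cj\alpha_c\Sigma_c$$

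*are negligible.*

*(ii) Uniformly over* $\|u\|\le M$ *and* $\|w-\mathbf 1\|\le M$, *the following are negligible:*

$$\Phi_{H(u)}(\mathbf 1)-T_0-\Gamma u,\qquad \nabla^j\Phi_{H(u)}(w)-T_j,$$

$$\Phi_{\dot H(u)}(w)-\Gamma,\qquad\nabla^j\Phi_{\dot H(u)}(w),\qquad\Phi_b(w),\qquad\nabla^j\Phi_b(w).$$

*Proof.* For a general kernel $\phi$, write the Hoeffding decomposition as $U_n[\phi]=\sum_{A\subset[n]}\phi_{|A|}(X_A)$, now including $A=\emptyset$. In entry $I$ of $\nabla^j\Phi_\phi(\mathbf 1)$, the coefficient of $\phi_c(\xi_A)$ is

$$\binom nc\binom kc^{-1}\binom k{c+e}\binom N{c+e}^{-1}=O(\alpha_cN^{-e}),\qquad c=|A|,\quad e=|I\setminus A| .$$

For each $A$, there are $O(N^e)$ such sets $I$. By orthogonality,

$$E\|\nabla^j\Phi_\phi(\mathbf 1)\|^2=O(E\|U_n[\phi]\|^2),\qquad 0\le j\le k. \tag{S3}$$

The terms with $I\not\subset A$ contribute only $O(N^{-1}E\|U_n[\phi]\|^2)$.

It follows that $T_j=T_j^\circ+\tilde O_p(\delta)$, where $T^\circ_j=\sum_A\alpha_{|A|}f_A\,1_{A,j}$ and $1_{A,j}$ is the indicator of the $j$-tuples of distinct elements of $A$. Here and below, Lemma 2 transfers second-moment bounds for polynomials to admissible laws. For counting measure, the norm of a contraction is at most the product of the norms. It is therefore enough to prove (i) for $T_j^\circ$.

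A contraction of $T^\circ_j$ and $T^\circ_{j'}$ with $s\ge1$ has the form in Lemma 1, so it lies within $\tilde O_p(\delta)$ of its mean. Only the pairs $A=A'$ contribute to that mean. For a proper contraction, the mean at a tuple with $e\ge1$ distinct indices is

$$O\Big(\sum_cN^{c-e}\alpha_c^2n^{-c}\Big)=O(N^{-e}).$$

There are $O(N^e)$ such tuples, so the mean has norm $O(N^{-1/2})$. For the full contraction,

$$E\sum_{|I|=j}T_I^\circ T_I^{\circ T}=\sum_{c\ge j}\binom cj\alpha_c\Sigma_c.$$

The maximum in (i) is controlled by the square root of $\|T_1\star_1^0T_1\|$. This proves (i).

For (ii), Taylor's theorem gives

$$H(u)=H(0)+\Gamma u+\{\dot H(0)-\Gamma\}u+O(b\|u\|^2),\qquad \dot H(u)=\dot H(0)+O(b\|u\|).$$

The entries of $\nabla^j\Phi_\phi(\mathbf 1)$ are sums of values of $\phi$ with nonnegative coefficients, so the remainders are dominated by the corresponding arrays for $b$. Apply (S3) and C3 to $\dot H(0)-\Gamma$ and to $b$. A constant kernel has derivative arrays of relative size $O(N^{-1/2})$ for $j\ge1$. This proves (ii) at $w=\mathbf 1$.

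For $w=\mathbf 1+z$, use the finite expansion

$$\nabla^j\Phi_\phi(\mathbf 1+z)=\sum_{e\ge0}\langle\nabla^{j+e}\Phi_\phi(\mathbf 1),z^{\otimes e}\rangle/e! .$$

The only terms not already known to be negligible involve $T_{j+e}$ with $j,e\ge1$. For each coordinate, part (i) gives

$$\|\langle T_{j+e},z^{\otimes e}\rangle\|^2\le\|T_{j+e}\star_j^jT_{j+e}\|\,\|z\|^{2e}=\tilde O_p(\delta).$$

This completes the proof. ∎

For a nonrandom unit vector $v\in R^r$, define

$$D_i=\sum_{\max A=i}v^Tf_A,\qquad S_j=\sum_{i\le j}D_i,\qquad \Delta_i=\sum_{\max A=i}\alpha_{|A|}f_A .$$

Then $S_n=v^TU_n(0)$ has variance one, and $T_0=\sum_i\Delta_i$. The statistic $S_N$ is symmetric in $\xi_1,\ldots,\xi_N$, with variance $\Lambda=O(M^k)$.

**Lemma 4.** *Under admissible laws, each of the following has* $L^2$*-norm* $\tilde O(\delta)$:

$$\sum_iD_i^2-\Lambda,\qquad\sum_iP_iD_i^2-\Lambda,\qquad\sum_iP_i(D_i\Delta_i)-v,$$

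$$\sum_iP_i(\Delta_i\Delta_i^T)-\Sigma_{(N)},\qquad\Big(\sum_iD_i^4\Big)^{1/2},\qquad\Big(\sum_iP_iD_i^4\Big)^{1/2}.$$

*Under* $P^n$, *we have* $S_n\xrightarrow{d}N(0,1)$.

*Proof.* First consider $P^N$. Lemma 1 applies to $\sum D_i^2$, $\sum D_i\Delta_i$ and $\sum\Delta_i\Delta_i^T$. Their means are $\Lambda$, $\sum_c\Sigma_cv=v$ and $\Sigma_{(N)}$.

Lemma 1 also applies to the vectors $(D_i^2)_{i\le N}$ and $(\|\Delta_i\|^2)_{i\le N}$, whose entries have means $\tilde O(N^{-1})$. Hence

$$\sum_iE(D_i^4+\|\Delta_i\|^4)=\tilde O(\delta^2).$$

Inserting $P_i$ in the three sums therefore changes each by a martingale with second moment $\tilde O(\delta^2)$. This proves the bounds under $P^N$.

The first four quantities are polynomials of degree $2k$. The last two are norms of such polynomials, namely $(D_i^2)_i$ and $\{D_i^2(\xi_1,\ldots,\xi_{i-1},\cdot)\}_i$. Lemma 2 gives the bounds under admissible laws.

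Finally, take $N=n$ and apply the martingale central limit theorem (Hall and Heyde (1980, Corollary 3.1)). The conditional variances sum to $1+o_p(1)$, and the fourth moments sum to $o(1)$. ∎

### S2. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Take $N=n$ and put $y_i(u)=\widehat V_i(u)/n$. Direct calculation gives

$$y_i(u)=\frac{n-1}{n-k}\,\partial_{w_i}\Phi_{H(u)}(\mathbf 1)-\frac{k-1}{n-k}\,U_n(u),\qquad\sum_iy_i(u)=U_n(u).$$

Let $x(u)=U_n(0)+\Gamma u$, and note that $E\|U_n(0)\|^2=r$. By Lemma 3, the following are negligible, uniformly over $\|u\|\le M$:

$$\sum_iy_i-x,\quad\sum_iy_iy_i^T-\Omega,\quad\max_i\|y_i\|,\quad\sum_i\dot y_i-\Gamma,\quad\Big(\sum_i\|\dot y_i\|^2\Big)^{1/2}. \tag{S4}$$

Consequently, uniformly over $\|u\|\le M$ and $\|\lambda\|\le M^2$,

$$\sum_i\log(1+\lambda^Ty_i)=\lambda^Tx-\tfrac12\lambda^T\Omega\lambda+o_p(1).$$

We have $I_r\preceq\Omega\preceq kI_r$ and $\|x\|=O_p(M)$. By concavity, the global maximizer is $\lambda(u)=\Omega^{-1}x+o_p(1)$. The unpenalized criterion $l$ thus satisfies

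$$2l(u)=x(u)^T\Omega^{-1}x(u)+o_p(1). \tag{S5}$$

The implicit function theorem gives $\dot l=\sum_i\dot y_i^T\lambda/(1+\lambda^Ty_i)$. By (S4) and the Cauchy–Schwarz inequality, $\dot l=\Gamma^T\Omega^{-1}x+o_p(1)$, again uniformly.

Let $\rho=\omega r^{1/2}=o(M)$, and consider the ball $\|u\|\le2\rho$. It contains $\mathcal B$ with probability tending to one. On this ball $\|\dot l\|=O_p(\rho)$, and the penalty equals a constant plus $n\tau\kappa^{-1/2}\|u_2\|_1$. By C5, $n\tau\kappa^{-1/2}/\rho\to\infty$. With probability tending to one, replacing any nonzero $u_2$ by zero therefore strictly decreases the criterion.

Let $\Gamma_1$ consist of the first $d$ columns of $\Gamma$. By (S5) and C1, every minimizer over the ball satisfies

$$\hat u_1=-(\Gamma_1^T\Omega^{-1}\Gamma_1)^{-1}\Gamma_1^T\Omega^{-1}U_n(0)+o_p(1)=O_p(r^{1/2}).$$

These minimizers lie in the interior of $\mathcal B$ with probability tending to one, so they are the minimizers over $\mathcal B$. The leading term of $a^T\hat u_1$ has variance $\kappa\sigma_J^2\asymp1$, and Lemma 4 gives its normal limit.

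The same argument applies under the constraint $a^Tu_1=0$. Subtracting the two quadratic minima gives $\tilde l=(a^T\hat u_1)^2/(\kappa\sigma_\Omega^2)+o_p(1)$, which proves the second limit.

The Gauss–Markov inequality gives $\sigma_*^2\le\sigma_J^2$. The ordering $\Sigma\preceq\Omega\preceq k\Sigma$ gives $\sigma_J^2\le\sigma_\Omega^2\le k\sigma_*^2$. Since $ks+1/s\le k+1$ for $s\in[1/k,1]$, it also gives

$$k\,\Omega^{-1}\Sigma\,\Omega^{-1}+\Sigma^{-1}\preceq(k+1)\,\Omega^{-1}.$$

Evaluate this at $y=G_1B^{-1}a$, in the original coordinates. The Cauchy–Schwarz inequality gives $\sigma_\Omega^4\le\sigma_*^2\,y^T\Sigma^{-1}y$. Therefore

$$k\sigma_J^2\le(k+1)\sigma_\Omega^2-\sigma_\Omega^4/\sigma_*^2\le(k+1)^2\sigma_*^2/4 ,$$

which is (2.2). ∎

*Proof of Theorem 2.* Since $\sum_{j=1}^c(-1)^{j-1}\binom cj=1$, Lemma 3 shows that $\widehat\Sigma-I_r$ is negligible. By (S4), so is $\widehat\Omega-\Omega$. The identity $\widehat C\widehat\Omega\widehat C^T=\widehat\Sigma$ survives standardization, so the standardized $\widehat C$ has operator norm $O_p(1)$. The rescaled pseudo values therefore satisfy (S4) with $I_r$ in place of $\Omega$. The rest of the preceding proof applies unchanged. ∎

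### S3. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Take $N=Mn$. For fixed $t\in R$, let $\theta_t$ have second block zero and first block

$$\theta_{t,1}=\theta_{10}+t\,(G_1^T\Sigma^{-1}G_1)^{-1}a/\sigma_*,$$

in the original coordinates. Then $a^T(\theta_{t,1}-\theta_{10})=t\sigma_*$. The corresponding local parameter satisfies $\|u_t\|=O(|t|)$ and $\Gamma u_t=-tv$, where $v$ is a unit vector that does not depend on $t$. We use this $v$ in Lemma 4.

*Step 1: the tilted population.* Put

$$\widetilde D_i=\big[D_i1(|D_i|\le M^{-1})-P_i\{D_i1(|D_i|\le M^{-1})\}\big]\;1\Big(\sum_{j\le i}P_jD_j^2\le\Lambda+1\Big).$$

The last indicator depends only on $\xi_1,\ldots,\xi_{i-1}$. For large $n$, we have $|t\widetilde D_i|\le1/2$. Hence

$$\frac{dQ_t}{dP^N}=\prod_{i\le N}(1+t\widetilde D_i)$$

defines an admissible tilt, of energy $t^2(\Lambda+1)$.

Under any admissible law, Lemma 4 shows that, with probability tending to one, $\max_i|D_i|\le M^{-1}$ and $\sum_iP_iD_i^2\le\Lambda+1$. On this event,

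$$\sum_i|\widetilde D_i-D_i|\le M^3\sum_iP_iD_i^4.$$

This bound is negligible, and so is $\sum_i|D_i|^3\le(\sum_iD_i^4)^{1/4}\sum_iD_i^2$. Expanding the logarithm gives

$$\log\frac{dQ_t}{dP^N}=tS_N-\frac{t^2\Lambda}2+o_p(1)\quad\text{under every admissible law}. \tag{S6}$$

The law $Q_t^{(n)}$ of the first $n$ coordinates has density $\prod_{i\le n}(1+t\widetilde D_i)$. Under $P^n$, the same expansion gives

$$\log\frac{dQ_t^{(n)}}{dP^n}=tS_n-\frac{t^2}2+o_p(1),\qquad S_n\xrightarrow{d}N(0,1). \tag{S7}$$

*Step 2: the population is nearly exchangeable.* Let $Q_t^\pi$ be the image of $Q_t$ under a permutation $\pi=\pi_n$ of the coordinates. All such images are admissible, and $S_N$ is symmetric. By (S6), both $\log(dQ_t/dP^N)$ and $\log(dQ^\pi_t/dP^N)$ equal $tS_N-t^2\Lambda/2+o_p(1)$ under $Q_t$. Thus $dQ_t^\pi/dQ_t\to1$ in $Q_t$-probability. Since the sequence $\pi_n$ was arbitrary,

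$$\max_\pi\|Q_t^\pi-Q_t\|_{TV}\to0. \tag{S8}$$

*Step 3: the equations nearly hold at* $\theta_t$. From now on, we work under $Q_t$. Write

$$T_0=t\sum_iP_i(\widetilde D_i\Delta_i)+\mathcal M,$$

where $\mathcal M$ is a sum of $Q_t$-martingale differences. Since $1+t\widetilde D_i\le2$, Lemma 4 gives

$$E_{Q_t}\|\Sigma_{(N)}^{-1/2}\mathcal M\|^2\le2E_{Q_t}\sum_iP_i\|\Sigma_{(N)}^{-1/2}\Delta_i\|^2=2r+\tilde O(\delta).$$

On the event $\sum_iP_iD_i^2\le\Lambda+1$, the identity $P_i\Delta_i=0$ gives

$$\Big\|\sum_iP_i\{(\widetilde D_i-D_i)\Delta_i\}\Big\|\le\Big(M^2\sum_iP_iD_i^4\Big)^{1/2}\Big(\sum_iP_i\|\Delta_i\|^2\Big)^{1/2}.$$

The right side is negligible, and so $T_0-tv-\mathcal M$ is negligible by Lemma 4.

Write $\Phi=\Phi_{H(u_t)}$. Since $\Gamma u_t=-tv$, Lemma 3(ii) shows that $\Phi(\mathbf 1)-\mathcal M$ is negligible. Therefore

$$\|\Sigma_{(N)}^{-1/2}\Phi(\mathbf 1)\|=O_p(r^{1/2}). \tag{S9}$$

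*Step 4: reweighting makes the equations exact.* Let $\Xi=\nabla\Phi(\mathbf 1)$, an $r\times N$ matrix. By Lemma 3, $\Xi\Xi^T-\sum_cc\,\alpha_c\Sigma_c$ is negligible. Hence $\Xi\Xi^T\succeq\Sigma_{(N)}/2$ with probability tending to one. On the ball $\|z\|\le M$, consider the map

$$z\longmapsto-\Xi^T(\Xi\Xi^T)^{-1}\{\Phi(\mathbf 1+z)-\Xi z\}.$$

By Lemma 3(ii), its Lipschitz constant is negligible. By (S9), its value at zero has norm $O_p(r^{1/2})$. With probability tending to one, it is a contraction of the ball into itself. Its fixed point $z$ is measurable, and

$$\Phi(\mathbf 1+z)=0,\qquad \|z\|^2=O_p(r).$$

The largest column norm of $\Xi$ is negligible. The fixed-point equation then shows that $\max_i|z_i|$ is negligible.

The weights $w_i=1+z_i$ are thus positive with probability tending to one. Let $\bar w$ be their mean, and let $P_\xi$ give mass $w_i/(N\bar w)$ to $\xi_i$. By C6, tuples with a repeated index contribute nothing to an expectation of $H$. Hence

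$$E_{P_\xi}H(\cdot;u_t)=k!\binom Nk(N\bar w)^{-k}\,\Phi(w)=0.$$

*Step 5: the new law lies in the neighborhood.* Let primes refer to $(P_\xi,\theta_t)$, still standardized by the original $\Sigma$. We may set $b=0$ wherever two arguments coincide. For each of the kernels $\phi=H(u_t)$, $\dot H(u_t)$ and $b$, and for $0\le c\le k$, Condition C6 gives

$$n^{-c}E'\phi(\xi_{i_1},\ldots,\xi_{i_c},X_{c+1},\ldots,X_k)=(1+\varepsilon_c)\frac{(k-c)!}{k!}M^c\,\{\nabla^c\Phi_\phi(w)\}_{i_1\ldots i_c}. \tag{S10}$$

Here $\varepsilon_c$ is a negligible scalar that does not depend on the indices. The measure $nP_\xi$ gives each index mass $M^{-1}$, up to a uniformly negligible relative error.

By (S10) and Lemma 3, all proper contractions of the $\gamma_c'$ are negligible. Together with (S2), these results also show that $E'\dot H(u_t)-\Gamma$, the standard deviations of the entries of $U_n[\dot H(u_t)]$, and the $L^2$-norm of $U_n[b]$ are negligible under $P_\xi$.

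Next, $\alpha_j=M^{-j}\{1+O(n^{-1})\}$. Hence (S10) and Lemma 3 give, in operator norm,

$$n^{-c}E'(g'_cg_c'^T)=c!\left\{\frac{(k-c)!}{k!}\right\}^2\Sigma_c+O_p(M^{-1}).$$

Substitute this in the identity

$$\Sigma_c'=\binom kc^2\binom nc^{-1}\sum_{j=1}^c(-1)^{c-j}\binom cjE'(g_j'g_j'^T).$$

The terms with $j<c$ are $O_p(n^{-1})$, so $\Sigma_c'=\Sigma_c+O_p(M^{-1})$ in operator norm.

Restandardizing by $\Sigma'$ therefore multiplies the kernel by a matrix of operator norm $1+o_p(1)$. Negligible quantities remain negligible, and so they are $o_p(\delta^{1/3})$. It follows that

$$Q_t\{(P_\xi,\theta_t)\in\mathcal N_n(t_0)\}\to1 \tag{S11}$$

whenever $t_0$ exceeds a fixed multiple of $|t|$.

*Step 6: the information in the sample.* A sample from $P_\xi$ has the form $(\xi_{I_1},\ldots,\xi_{I_n})$, where the indices are drawn with probabilities $w_i/(N\bar w)$. The Kullback–Leibler divergence of their joint law from the uniform law is at most

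$$\frac nN\sum_i\Big(\frac{w_i}{\bar w}-1\Big)^2\le\frac{\|z\|^2}{M\bar w^2}=O_p(r/M)=o_p(1).$$

Up to $o(1)$ in total variation, we may therefore take the indices to be uniform and independent of $\xi$.

Relabel the distinct indices as $1,2,\ldots$ in order of first appearance. This gives indices $I_1^\circ,\ldots,I_n^\circ\le n$. Conditionally on the original indices, the relabeling extends to a fixed permutation of $[N]$. By (S8), the law of the sample is within $o(1)$ in total variation of the law of $(\xi_{I^\circ_1},\ldots,\xi_{I^\circ_n})$. The latter is obtained from $Q_t^{(n)}$ by a randomization that does not depend on $t$.

*Step 7: the risk bound.* First let $L$ be bounded, and put

$$\hat t_n=\{\hat\mu_n(\xi_{I^\circ_1},\ldots,\xi_{I^\circ_n})-a^T\theta_{10}\}/\sigma_*.$$

A supremum is at least an average. By (S11) and Step 6, for every finite set $\mathcal T\subset R$ and all sufficiently large $t_0$,

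$$\sup_{\mathcal N_n(t_0)}E'L(|\hat\mu_n-a^T\theta_1'|/\sigma_*)\ge\max_{t\in\mathcal T}E_{Q_t^{(n)}}L(|\hat t_n-t|)-o(1).$$

We now apply the Hájek–Le Cam theorem (van der Vaart and Wellner (1996, Theorem 3.11.5)). For a family satisfying (S7), it states that every sequence of possibly randomized estimators satisfies

$$\sup_{\mathcal T}\liminf_n\max_{t\in\mathcal T}E_{Q_t^{(n)}}L(|\hat t_n-t|)\ge EL(|\mathcal Z|).$$

This proves the theorem for bounded $L$. Truncation and monotone convergence give the general case. ∎

*Proof of Corollary 1.* Take any sequence $(P',\theta')\in\mathcal N_n(t_0)$. It satisfies C1, and it satisfies C2 and C3 with $\delta^{1/3}$. It satisfies C5 with the pilot $\theta_0$. By C4, it also satisfies (S1) with $\delta^{1/3}$.

Theorems 1 and 2 therefore apply along this sequence. The last property defining $\mathcal N_n(t_0)$ gives $\sigma_*'/\sigma_*\to1$ and $\sigma_J'/\sigma_J\to1$. Since the sequence was arbitrary and $L$ is bounded and uniformly continuous, the risk approximations hold uniformly. ∎

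### S4. Proofs of Theorem 4 and Proposition 1

*Proof of Theorem 4.* Kernel (b) clearly has the required properties. For kernel (a), fix $j\ge2$ and change the sign of coordinate $j$ in every $Z$. This preserves the law of the data and, at $\theta_0$, changes the sign of $\psi_j$ only. Thus $\zeta_1$ and $\zeta_2$ are diagonal. The same symmetry shows that

$$\Psi=-E[(Z'-Z)(Z'-Z)^TF'(Z_1'-Z_1)]$$

is diagonal. The diagonal entries of these matrices do not depend on $p$, and those of $\Psi$ are negative. Each coordinate of $E(\psi\mid O)$ is strictly monotone in $Y$, so the diagonal entries of $\zeta_1$ and $\zeta_2$ are positive.

*Covariances.* Put $\varrho=n\pi_1\sim n^{-1/(2k-2)}$. Then $n\pi_0\asymp\kappa$ and $m\varrho^k\sim\kappa$. Condition C6 is inherited from $\psi$.

The conditional means of the two blocks of $h$, given $c\ge1$ arguments, have disjoint supports. Hence all the $\Sigma_c$ are block diagonal. Let $\zeta_c=\operatorname{Var}E(\psi\mid O_1,\ldots,O_c)$, which has operator norm $O(p)$. In the two blocks, the $c$th terms of (S2) are asymptotic to

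$$c!\binom kc^2\pi_0^{2k}(n\pi_0)^{-c}\zeta_c\qquad\text{and}\qquad c!\binom kc^2n^{-2k}m\varrho^{2k-c}\zeta_c .$$

Choose $c_k$ so small that $p/\kappa\to0$ and $p\varrho\to0$. Then $c=1$ dominates the first block, and $c=k$ dominates the second. Also, $\Sigma_c$ is bounded by a constant multiple of the $c$th term. Up to factors $1+o(1)$ in the positive definite order, we obtain

$$\Sigma=\operatorname{diag}(V_1,V_2),\qquad\Omega=\operatorname{diag}(V_1,kV_2),$$

where $V_1=k^2n^{-1}\pi_0^{2k-1}\zeta_1$ and $V_2=k!\,n^{-2k}\kappa\,\zeta_k$.

*The variance ratio.* The blocks of $G$ are $\pi_0^k\Psi$ and $m\pi_1^k\Psi$. Their contributions to $G^T\Sigma^{-1}G$ are asymptotic to

$$n\pi_0\Psi^2\zeta_1^{-1}/k^2\qquad\text{and}\qquad\kappa\Psi^2\zeta_k^{-1}/k!.$$

This gives C1. Let $i_1$ and $i_2$ be the $(1,1)$ entries of these two matrices. Our choice of $\pi_0$ gives $i_2=ki_1\asymp n^{1/2}$, and so

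$$\sigma_*^2\sim\frac1{i_1+i_2}=\frac1{(k+1)i_1},\qquad \sigma_J^2\sim\frac{i_1+i_2/k^2}{(i_1+i_2/k)^2}=\frac{k+1}{4k\,i_1}.$$

The blocks of $\Sigma_1$ are exactly $V_1$ and $k^2n^{-1}m\pi_1^{2k-1}\zeta_1$. Since $\pi_0+m\pi_1=1$, we get $G^T\Sigma_1^{-1}G=n\Psi^2\zeta_1^{-1}/k^2$. This proves the three relations in the theorem.

*Condition* C2. In the two blocks, the coordinates of $\gamma_c$ are bounded by constant multiples of

$$p^{1/2}\kappa^{1/2-c}\,1(w_1=\cdots=w_c=0)\quad\text{and}\quad p^{1/2}\kappa^{-1/2}\varrho^{k-c}\,1(w_1=\cdots=w_c\ne0).$$

Contractions between different blocks vanish. The label $0$ has $\nu$-mass $O(\kappa)$, and each other label has mass $\varrho$. Within the two blocks, a proper contraction therefore has squared norm

$$O(p^2\kappa^{2-c-c'-s+l})\qquad\text{and}\qquad O(p^2\kappa^{-2}m\varrho^{4k-c-c'-s+l}). \tag{S12}$$

For a proper contraction, $3\le c+c'+s-l\le3k$. Both bounds are thus $O(p^2/\kappa)$.

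*Conditions* C3–C5. Applying (S2) to the derivative kernel gives $E\|U_n[\dot H(0)]-\Gamma\|^2=O(p^2/\kappa)$. For $b$, take a constant multiple of

$$p^{3/2}\kappa^{-1}\{(n/\pi_0^{2k-1})^{1/2}\,1(w_1=\cdots=w_k=0)+n^k\kappa^{-1/2}\,1(w_1=\cdots=w_k\ne0)\}.$$

Then $Eb=O(p^{3/2}\kappa^{-1/2})$, and (S2) gives $\operatorname{Var}U_n[b]=O(p^3\kappa^{-2})$. Thus C2 and C3 hold with $\delta$ equal to a constant multiple of $p^{3/2}n^{-1/4}$. For sufficiently small $c_k$, Condition C4 and the tuning requirements of C5 follow. ∎

*Proof of Proposition 1.* Let the sample space consist of the triples $(w,\epsilon,y)$ with $w\in[n]$, $\epsilon=\pm1$ and $|y-1-\epsilon|\le1/2$. Put

$$h=\big((y+y')/2-\theta,\ \ 1(w=w')\,\epsilon\epsilon'\big)^T.$$

Under $P$, let $W$ and $\epsilon$ be independent and uniform, and let $Y=1+\epsilon$. Then $\theta_0=1$, $\Sigma$ is diagonal, and $\sigma_*^2=1/n$. Conditions C1 and C3 hold with $\kappa=n$ and $b=0$.

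The first coordinate of $\gamma_c$ is $O(n^{1/2-c})$. The second coordinate has $\gamma_1=0$ and $\gamma_2=O(n^{-1/2})\,1(w=w')$. Contractions of a coordinate with itself are bounded as in (S12), with $\kappa=m=n$ and $\varrho=1$. A mixed proper contraction is either $O(n^{-1})$ on a set of measure $n$, or $O(n^{-2})$ on a set of measure at most $n^2$. Thus C2 and C4 hold with $\delta\asymp n^{-1/2}$.

Under any law $P'$, the second equation reads $\sum_j[E'\{\epsilon\,1(W=j)\}]^2=0$. It forces $E'\epsilon=0$. The sample mean of $Y-\epsilon$ is therefore unbiased for $\theta'$, and its variance is at most $1/(4n)$. ∎
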